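\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cond}{\mathrm{cond}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\Frob}{\mathrm{F}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\bDelta}{\mathbf{\Delta}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
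\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bnull}{\mathbf{0}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumptions}[lemma]{Assumptions}
\numberwithin{equation}{section}

\title{A short proof of the stability of the randomized block Gram-Schmidt process.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the a priori stability theorem of Balabanov and Grigori for the randomized block Gram-Schmidt process (RBGS). The proof is one induction supported by two elementary lemmas. Its main observation is that every computed projection lies exactly in the range of a slightly perturbed input matrix, and so inherits the embedding property of that matrix.

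The theorem is obtained with smaller constants and without the original hypothesis that the sketching matrix embeds the computed basis. That property becomes an immediate consequence, where it previously needed an induction of its own.
\end{abstract}

\section{Introduction}

Let $\bW\in\mathbb{R}^{n\times m}$ be a tall matrix and $\bTheta\in\mathbb{R}^{k\times n}$ a sketching matrix, with $m\le k\ll n$. The randomized block Gram-Schmidt process (RBGS) of Balabanov and Grigori~\cite{BG25} builds, one block of columns at a time, a factorization
$$\bW=\bQ\bR,$$
in which $\bR$ is upper triangular and the small matrix $\bTheta\bQ$ has orthonormal columns. It grew out of the single-vector process of~\cite{BG22}. The survey~\cite{DGST} describes this family of methods and its uses in Krylov solvers.

The central guarantee for RBGS is the a priori theorem~\cite[Theorem~3.4]{BG25}. For a numerically full-rank $\bW$, it bounds the loss of orthogonality of the computed sketch of $\bQ$ by $20\,u\,m^2\cond(\bW)$, where $u$ is the working unit roundoff. The large dimension $n$ does not appear. The theorem assumes that $\bTheta$ is an $\varepsilon$-embedding both for $\bW$ and for all but the last block of the computed $\bQ$. Its proof is an induction which, at each step, calls on an a posteriori theorem and on a sketched variant of it~\cite[Theorem~3.2, Remark~3.3]{BG25}. A chain of ten two-sided estimates then transfers the embedding property to the newly projected block. The hypothesis on $\bQ$ is addressed by a second induction~\cite[Proposition~3.5]{BG25}, which reuses intermediate estimates of the first.

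In this paper we prove the theorem directly, with no hypothesis on $\bQ$. Three changes make the argument short.
\begin{enumerate}
\item All errors in the factorization, including that of the current projection, are charged to the input. The projected block then lies exactly in the range of a perturbed input matrix; see~\eqref{eq:key}. Since the embedding property passes to subspaces without loss, one perturbation lemma replaces both the chain of estimates and the second induction.
\item The induction concerns the exact sketch $\bTheta\bQ$. The errors in the computed sketches are counted as backward error of the least-squares solver. The residual of the sketched factorization is therefore not propagated, and the a posteriori theorem is not needed.
\item An error and its sketch are measured by a single norm, so that each estimate is made once.
\end{enumerate}

Several ingredients are not new. From~\cite{BG25} we keep the induction over blocks, the division by a diagonal block of $\bR$ to bound new inner products, and the lower bound on the smallest singular value of the projected block by means of a coefficient matrix ending in an identity block. Bounding the upper triangle of a Gram matrix through $\bR$ goes back to Bj\"orck~\cite{Bjorck}, and block-by-block arguments of this type appear in~\cite{BS13}. Randomized Cholesky QR is analyzed in~\cite{Bal22,HSBY}, and the latter work likewise writes the computed basis as a perturbed input times $\bR^{-1}$. Those papers, like~\cite{GT,YHBS}, treat other algorithms. For the theorem considered here we know of no proofs besides the one in~\cite{BG25} and its single-vector predecessor in~\cite{BG22}.

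Sections~\ref{sec:prelim} and~\ref{sec:sketch} fix notation, and Section~\ref{sec:rbgs} recalls the algorithm. Section~\ref{sec:stab} states the assumptions and results. It includes the a posteriori theorem, so that all four statements of~\cite{BG25} cited above are covered. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes.

\subsection{Preliminaries}\label{sec:prelim}
We adopt the block notation of~\cite{BG25}. The $m$ columns are split into $p$ consecutive blocks, whose widths may differ. We write $\bX_{(i)}$ for the $i$-th block of columns of $\bX$ and $\bX_{(1:i)}$ for the first $i$ blocks. The square matrix $\bR$ takes two such indices, one for rows and one for columns. Matrices indexed by $1:0$ are empty and contribute zero to all sums and norms. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_\Frob$. We put $\smin(\bX)=\min_{\|\by\|=1}\|\bX\by\|$, $\smax(\bX)=\|\bX\|$ and $\cond(\bX)=\smax(\bX)/\smin(\bX)$. Absolute values of matrices and inequalities between matrices are entrywise.

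\subsection{Random sketching}\label{sec:sketch}
For $0\le\varepsilon<1$, the matrix $\bTheta$ is an \emph{$\varepsilon$-embedding} for $\bV$ if
$$(1-\varepsilon)\|\bx\|^2\le\|\bTheta\bx\|^2\le(1+\varepsilon)\|\bx\|^2\qquad\text{for all }\bx\in\mathrm{range}(\bV).$$
This is equivalent to the definition by inner products in~\cite{BG25}, because a symmetric bilinear form has the same norm as its quadratic form. We work with one fixed realization of $\bTheta$, and all our arguments are deterministic.

For a matrix $\bX$ with $n$ rows, define
$$\tn{\bX}=\max\{\|\bX\|_\Frob,\ \|\bTheta\bX\|_\Frob\}.$$
This is a norm, and $\tn{[\bX,\bY]}^2\le\tn{\bX}^2+\tn{\bY}^2$.

\section{RBGS process}\label{sec:rbgs}
For $i=1,\dots,p$, the process of~\cite{BG25} performs the following steps.
\begin{enumerate}
\item Form the sketch $\bP_{(i)}\leftarrow\bTheta\bW_{(i)}$.
\item Take for $\bR_{(1:i-1,i)}$ a minimizer $\bY$ of $\|\bS_{(1:i-1)}\bY-\bP_{(i)}\|_\Frob$.
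\item Form the projected block $\bQ'_{(i)}\leftarrow\bW_{(i)}-\bQ_{(1:i-1)}\bR_{(1:i-1,i)}$.
\item Factor $\bQ'_{(i)}$ as $\bQ_{(i)}\bR_{(i,i)}$, with $\bTheta\bQ_{(i)}$ orthonormal and $\bR_{(i,i)}$ upper triangular.
\item Form the sketch $\bS_{(i)}\leftarrow\bTheta\bQ_{(i)}$.
\end{enumerate}
Step 3 runs with the coarse unit roundoff $u=u_{crs}$, and the other steps with a finer one, $u_{fine}$.

From now on $\bW$ is the stored input and $\bP,\bQ',\bQ,\bR,\bS$ are the \emph{computed} matrices, which carry hats in~\cite{BG25}. All operations in our formulas are exact. We denote the exact sketch of the basis and the errors of steps 3 and 4 by
$$\bT=\bTheta\bQ,\qquad
\bD_{(i)}=\bQ'_{(i)}-\bigl(\bW_{(i)}-\bQ_{(1:i-1)}\bR_{(1:i-1,i)}\bigr),\qquad
\bF_{(i)}=\bQ_{(i)}\bR_{(i,i)}-\bQ'_{(i)}.$$
Adding the two errors gives
\begin{equation}\label{eq:E}
\bQ\bR=\bW+\bE,\qquad\text{where }\bE_{(i)}=\bD_{(i)}+\bF_{(i)}.
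\end{equation}
The two quantities to be bounded are
$$\Delta=\|\bI-\bS^\tr\bS\|_\Frob\qquad\text{and}\qquad\tilde\Delta=\|\bP-\bS\bR\|_\Frob/\|\bP\|_\Frob.$$

\section{Stability analysis}\label{sec:stab}

\subsection{Assumptions}

\begin{assumptions}[Rounding errors]\label{as:round}
We have $100\,m^{1/2}n^{3/2}u_{fine}\le u\le0.01$ and $\|\bTheta\|_\Frob\le\sqrt{1.5\,n}$. Steps 1 and 5 obey the standard bound $|\fl(\bTheta\bv)-\bTheta\bv|\le1.02\,n\,u_{fine}|\bTheta||\bv|$ for matrix-vector products~\cite[Section~3.5]{Higham}. For each $i$, with $\bU_{(i)}=1.02\,u\,(|\bW_{(i)}|+m|\bQ_{(1:i-1)}||\bR_{(1:i-1,i)}|)$,
\begin{align*}
|\bD_{(i)}|&\le\bU_{(i)},&\|\bTheta\bD_{(i)}\|_\Frob&\le\sqrt{1.5}\,\|\bU_{(i)}\|_\Frob,\\
|\bF_{(i)}|&\le0.1u\,|\bQ_{(i)}||\bR_{(i,i)}|,&\|\bTheta\bF_{(i)}\|_\Frob&\le0.1u\,\|\bQ_{(i)}\|\|\bR_{(i,i)}\|.
\end{align*}
\end{assumptions}

\begin{assumptions}[Subroutines]\label{as:sub}
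The following hold for each $i$.
\begin{enumerate}
\item[(a)] Let $\bx$ and $\bp$ be corresponding columns of $\bR_{(1:i-1,i)}$ and $\bP_{(i)}$. Then $\bx$ minimizes $\|(\bS_{(1:i-1)}+\bDelta\bS)\by-(\bp+\bDelta\bp)\|$ over $\by$, for some perturbations that may depend on the column and satisfy
$$\|\bDelta\bS\|_\Frob\le0.01u\,\|\bS_{(1:i-1)}\|,\qquad\|\bDelta\bp\|\le0.01u\,\|\bp\|.$$
\item[(b)] If $\bTheta$ is an $\varepsilon'$-embedding for $\bQ'_{(i)}$, then all singular values of $\bT_{(i)}$ are within $0.1u\,\cond(\bQ'_{(i)})$ of $1$, and $\|\bQ_{(i)}\|\le(1-\varepsilon')^{-1/2}\|\bT_{(i)}\|$.
\end{enumerate}
\end{assumptions}

These are~\cite[Assumptions~2.2 and~3.1]{BG25}, together with the arithmetic model and the condition on $u_{fine}$ used there. We have only weakened them, by replacing $1+\varepsilon$ with its upper bound $1.5$ and the number of columns in the first $i$ blocks with $m$.

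Since $1.02\sqrt{1.5}\le1.25$, taking norms in Assumptions~\ref{as:round} gives
\begin{subequations}\label{eq:model}
\begin{gather}
\|\bp-\bTheta\bw\|\le0.02\,u\,m^{-1/2}\|\bw\|,\qquad\|\bs-\bTheta\bq\|\le0.02\,u\,m^{-1/2}\|\bq\|,\label{eq:sk}\\
\tn{\bD_{(i)}}\le1.25u\,\bigl(\|\bW_{(i)}\|_\Frob+m\|\bQ_{(1:i-1)}\|_\Frob\|\bR_{(1:i-1,i)}\|_\Frob\bigr),\label{eq:D}\\
\tn{\bF_{(i)}}\le0.1u\,\|\bQ_{(i)}\|_\Frob\|\bR_{(i,i)}\|_\Frob,\label{eq:F}
\end{gather}
\end{subequations}
where $\bw,\bp,\bq,\bs$ are corresponding columns of $\bW,\bP,\bQ,\bS$. The proofs use the rounding model only through~\eqref{eq:model}.

\subsection{Stability guarantees}

\subsubsection{A posteriori analysis}
The first statement combines~\cite[Theorem~3.2 and Remark~3.3]{BG25}, with the constant $5$ of that remark lowered to $4$. Nothing else in this article depends on it.

\begin{theorem}\label{thm:post}
Let Assumptions~\ref{as:round} hold, let $\bTheta$ be an $\varepsilon$-embedding for $\bQ$ and for $\bW$ with $\varepsilon\le1/2$, and let $\Delta,\tilde\Delta\le0.1$. Then
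$$(1+\varepsilon)^{-1/2}(1-\Delta-0.1u)\le\smin(\bQ)\le\smax(\bQ)\le(1-\varepsilon)^{-1/2}(1+\Delta+0.1u),$$
and $\tn{\bW-\bQ\bR}\le4\,u\,m^{3/2}\|\bW\|_\Frob$.
\end{theorem}

\subsubsection{A priori analysis}
We now state the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:round} and~\ref{as:sub} hold, let $\bTheta$ be an $\varepsilon$-embedding for $\bW$ with $\varepsilon\le1/2$, and suppose that
$$\eta:=u\,m^{3/2}\,\|\bW\|_\Frob/\smin(\bW)\le10^{-3}.$$
Then $\tn{\bE_{(i)}}\le4\,u\,m^{3/2}\|\bW_{(i)}\|_\Frob$ for every $i$, and
\begin{align}
\tilde\Delta&\le4.1\,u\,m^{3/2}\|\bW\|_\Frob/\|\bP\|_\Frob\le6\,u\,m^{3/2},\label{eq:main1}\\
\Delta&\le10\,\eta\le10\,u\,m^2\cond(\bW).\label{eq:main2}
\end{align}
\end{theorem}

Since $\eta\le u\,m^2\cond(\bW)$, the condition $u\le10^{-3}\cond(\bW)^{-1}m^{-2}$ of~\cite[Theorem~3.4]{BG25} implies ours. That theorem further assumes an $\varepsilon$-embedding for $\bQ_{(1:p-1)}$, and has $4.2$ and $20$ where we have $4.1$ and $10$. It is thus contained in Theorem~\ref{thm:main}.

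\subsection{Epsilon embedding property}
The hypothesis that we dropped returns as a conclusion, with a slightly larger distortion.

\begin{proposition}\label{prop:emb}
Under the hypotheses of Theorem~\ref{thm:main}, $\bTheta$ is an $(\varepsilon+28\eta)$-embedding for $\bQ$, and $\cond(\bQ)\le2$.
\end{proposition}

This contains~\cite[Proposition~3.5]{BG25}, which requires $\varepsilon\le1/4$ and gives the distortion $2\varepsilon+180\,u\,m^2\cond(\bW)$.

\section{Proofs of propositions and theorems}\label{sec:proofs}

The proof of the a posteriori theorem is that of~\cite{BG25}, condensed with the help of $\tn{\cdot}$.

\begin{proof}[Proof of Theorem~\ref{thm:post}]
The singular values of $\bS$ lie in $[\sqrt{1-\Delta},\sqrt{1+\Delta}]\subset[1-\Delta,1+\Delta]$, and $\|\bS-\bT\|\le0.02u\|\bQ\|$ by~\eqref{eq:sk}. Hence $\|\bQ\|\le\sqrt2\,\|\bT\|\le\sqrt2\,(\sqrt{1.1}+0.02u\|\bQ\|)$, so that $\|\bQ\|\le1.5$ and $\|\bS-\bT\|\le0.03u$. The first claim follows from the embedding property for $\bQ$.

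Next, $\|\bR\|_\Frob\le\|\bS\bR\|_\Frob/\sqrt{0.9}\le1.1\|\bP\|_\Frob/\sqrt{0.9}\le1.43\|\bW\|_\Frob$. By~\eqref{eq:D}, \eqref{eq:F} and the Cauchy--Schwarz inequality, $\tn{\bE_{(i)}}\le1.25u\,(\|\bW_{(i)}\|_\Frob+m\|\bQ\|_\Frob\|\bR_{(1:i,i)}\|_\Frob)$. Taking the Euclidean norm over $i$ yields
$$\tn{\bE}\le1.25u\,(1+1.5\cdot1.43\,m^{3/2})\|\bW\|_\Frob\le4\,u\,m^{3/2}\|\bW\|_\Frob,$$
which is the second claim.
\end{proof}

The main theorem needs two lemmas. The first says that the embedding property survives a perturbation that is small together with its sketch.

\begin{lemma}\label{lem:emb}
Let $\bTheta$ be an $\varepsilon$-embedding for $\bV$, with $\varepsilon\le1/2$ and $\smin(\bV)\ge1$, and let $\tn{\bG}\le\delta\le0.004$. Then $\smin(\bV+\bG)\ge1-\delta$, and $\bTheta$ is an $(\varepsilon+7\delta)$-embedding for $\bV+\bG$.
\end{lemma}
\begin{proof}
For $\by\ne\bnull$, both $\|\bG\by\|$ and $\|\bTheta\bG\by\|$ are at most $\delta\|\by\|\le\delta\|\bV\by\|$. This gives the first claim, and places the ratio $\|\bTheta(\bV+\bG)\by\|^2/\|(\bV+\bG)\by\|^2$ between
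$$\Bigl(\frac{\sqrt{1-\varepsilon}-\delta}{1+\delta}\Bigr)^2\ge(1-\varepsilon-2\delta)(1-2\delta)
\qquad\text{and}\qquad
\Bigl(\frac{\sqrt{1+\varepsilon}+\delta}{1-\delta}\Bigr)^2\le(1+\varepsilon)(1+4.1\delta).$$
Both bounds are within $\varepsilon+7\delta$ of $1$.
\end{proof}

The second is the well-conditioned case of standard least-squares perturbation theory; compare~\cite[Chapter~20]{Higham}.

\begin{lemma}\label{lem:ls}
Let $\|\bI-\bV^\tr\bV\|\le0.01$, and let $\bx$ minimize $\|\tilde\bV\by-\tilde\bb\|$ over $\by$, where $\|\tilde\bV-\bV\|\le\tau\le10^{-3}$ and $\|\tilde\bb-\bb\|\le\tau\|\bb\|$. Then, with $\br=\bb-\bV\bx$,
$$\|\bx\|\le1.01\|\bb\|,\qquad\|\br\|\le1.01\|\bb\|,\qquad\|\bV^\tr\br\|\le3.1\tau\|\bb\|.$$
\end{lemma}
\begin{proof}
The singular values of $\bV$ lie in $[0.994,1.005]$, so $\|\bx\|\le\|\tilde\bb\|/\smin(\tilde\bV)\le1.01\|\bb\|$. The optimal residual $\tilde\br=\tilde\bb-\tilde\bV\bx$ satisfies $\tilde\bV^\tr\tilde\br=\bnull$, $\|\tilde\br\|\le\|\tilde\bb\|\le1.001\|\bb\|$ and $\|\br-\tilde\br\|\le2.01\tau\|\bb\|$. This gives the second bound, and the third follows from $\bV^\tr\br=\bV^\tr(\br-\tilde\br)+(\bV-\tilde\bV)^\tr\tilde\br$.
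\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiplying $\bW,\bP,\bQ',\bR$ by a common positive number affects neither~\eqref{eq:model}, nor Assumptions~\ref{as:sub}, nor the claims. We may therefore take $\smin(\bW)=1$. Put $w_i=\|\bW_{(i)}\|_\Frob$ and $\eta_i=u\,m^{3/2}w_i$, so that $\sum_i\eta_i^2=\eta^2$. As $w_i\ge1$, both $u\,m^{3/2}$ and $u\,w_i$ are at most $\eta_i\le10^{-3}$. Let
$$\bC_i=\begin{bmatrix}\bT_{(1:i-1)}^\tr\bT_{(i)}\\[2pt]\bT_{(i)}^\tr\bT_{(i)}-\bI\end{bmatrix}$$
be the $i$-th block column of $\bT^\tr\bT-\bI$, down to its diagonal block. We prove by induction on $i$ that
\begin{equation}\label{eq:ind}
\|\bQ_{(i)}\|\le1.5,\qquad\tn{\bE_{(i)}}\le4\eta_i,\qquad\|\bC_i\|_\Frob\le7\eta_i.
\end{equation}
If~\eqref{eq:ind} holds for the first $l$ blocks, then~\eqref{eq:sk} and the symmetry of $\bT^\tr\bT$ give
\begin{equation}\label{eq:sum}
\|\bQ_{(1:l)}\|_\Frob\le1.5\sqrt m,\qquad
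\|\bS_{(1:l)}-\bT_{(1:l)}\|_\Frob\le0.03u,\qquad
\|\bI-\bT_{(1:l)}^\tr\bT_{(1:l)}\|_\Frob\le7\sqrt2\,\eta\le9.9\eta.
\end{equation}
Fix $i\ge1$ and assume~\eqref{eq:ind} for all earlier blocks, so that~\eqref{eq:sum} holds with $l=i-1$. Write $\bX=\bR_{(1:i-1,i)}$ and $\bZ=\bW_{(i)}-\bQ_{(1:i-1)}\bX$.

\medskip\noindent\emph{The least-squares step.}
Let $\bw$ be a column of $\bW_{(i)}$. By Assumptions~\ref{as:sub}(a), Lemma~\ref{lem:ls} applies to the corresponding column of $\bX$, with $\bV=\bT_{(1:i-1)}$, $\bb=\bTheta\bw$ and $\tau=0.05u$. Indeed, the sketching errors contribute at most $0.03u$ to $\tau$, by~\eqref{eq:sum}, \eqref{eq:sk} and $\|\bw\|\le\sqrt2\|\bb\|$, and the solver contributes at most $0.011u$. Using $\|\bb\|\le\sqrt{1.5}\|\bw\|$ and summing squares over the columns, we get
\begin{equation}\label{eq:ls}
\|\bX\|_\Frob\le1.25w_i,\qquad\|\bTheta\bZ\|_\Frob\le1.25w_i,\qquad\|\bT_{(1:i-1)}^\tr\bTheta\bZ\|_\Frob\le0.2u\,w_i.
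\end{equation}
For $i=1$ these bounds are immediate, since $\bZ=\bW_{(1)}$.

\medskip\noindent\emph{The projection step.}
By~\eqref{eq:D}, $\tn{\bD_{(i)}}\le1.25\,(1+1.5\cdot1.25)\,\eta_i\le3.6\eta_i$. So $\bG=[\bE_{(1:i-1)},\bD_{(i)}]$ has $\tn{\bG}\le4\eta\le0.004$. The definitions of $\bE$ and $\bD$ give the exact identity
\begin{equation}\label{eq:key}
\bW_{(1:i)}+\bG=\bigl[\bQ_{(1:i-1)},\ \bQ'_{(i)}\bigr]\begin{bmatrix}\bR_{(1:i-1,1:i-1)}&\bX\\\bnull&\bI\end{bmatrix}.
\end{equation}
By Lemma~\ref{lem:emb}, $\bTheta$ is a $0.53$-embedding for the left-hand side, whose smallest singular value is at least $0.996$. In particular the square factor in~\eqref{eq:key} is invertible. Let $\bY$ be the last block column of its inverse. Then $\bQ'_{(i)}=(\bW_{(1:i)}+\bG)\bY$, and $\smin(\bY)\ge1$ because $\bY$ ends in an identity block. Hence
\begin{equation}\label{eq:Qprime}
\bTheta\text{ is a $0.53$-embedding for }\bQ'_{(i)},\qquad\smin(\bQ'_{(i)})\ge0.996.
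\end{equation}

\medskip\noindent\emph{The factorization step.}
Since $\bQ'_{(i)}=\bZ+\bD_{(i)}$, we have $\|\bTheta\bQ'_{(i)}\|_\Frob\le1.26w_i$. With~\eqref{eq:Qprime} and $0.47^{-1/2}\le1.46$, this gives $\cond(\bQ'_{(i)})\le2w_i$. By Assumptions~\ref{as:sub}(b), the singular values of $\bT_{(i)}$ are within $0.2u\,w_i\le10^{-3}$ of $1$, and
\begin{equation}\label{eq:diag}
\|\bQ_{(i)}\|\le1.46\cdot1.001\le1.5,\qquad\|\bT_{(i)}^\tr\bT_{(i)}-\bI\|_\Frob\le0.5\sqrt m\,u\,w_i\le0.5\eta_i.
\end{equation}
Now~\eqref{eq:F} gives $\tn{\bF_{(i)}}\le0.15\sqrt m\,u\,\|\bR_{(i,i)}\|_\Frob$. Taking Frobenius norms in
\begin{equation}\label{eq:TR}
\bT_{(i)}\bR_{(i,i)}=\bTheta\bQ'_{(i)}+\bTheta\bF_{(i)}=\bTheta\bZ+\bTheta\bE_{(i)},
\end{equation}
we find $0.999\|\bR_{(i,i)}\|_\Frob\le1.26w_i+0.001\|\bR_{(i,i)}\|_\Frob$. Thus $\|\bR_{(i,i)}\|_\Frob\le1.3w_i$, so $\tn{\bF_{(i)}}\le0.2\eta_i$ and $\tn{\bE_{(i)}}\le4\eta_i$.

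Taking smallest singular values in~\eqref{eq:TR} gives $1.001\,\smin(\bR_{(i,i)})\ge0.996/1.46-0.2\eta_i$, so $\|\bR_{(i,i)}^{-1}\|\le1.5$. Multiply~\eqref{eq:TR} by $\bT_{(1:i-1)}^\tr$ on the left and by $\bR_{(i,i)}^{-1}$ on the right. By~\eqref{eq:ls} and~\eqref{eq:sum},
$$\|\bT_{(1:i-1)}^\tr\bT_{(i)}\|_\Frob\le1.5\,(0.2\eta_i+1.01\cdot4\eta_i)\le6.5\eta_i.$$
With~\eqref{eq:diag} this gives $\|\bC_i\|_\Frob\le7\eta_i$, and~\eqref{eq:ind} is proved.

\medskip\noindent\emph{The computed sketches.}
By~\eqref{eq:sum} with $l=p$,
$$\Delta\le9.9\eta+(\|\bS\|+\|\bT\|)\|\bS-\bT\|_\Frob\le9.9\eta+0.07u\le10\eta,$$
which is~\eqref{eq:main2}. The bounds on $\bX$ and $\bR_{(i,i)}$ give $\|\bR\|_\Frob\le2\|\bW\|_\Frob$. Since $\bP-\bS\bR=(\bP-\bTheta\bW)-\bTheta\bE+(\bT-\bS)\bR$,
$$\|\bP-\bS\bR\|_\Frob\le(0.02u+4u\,m^{3/2}+0.06u)\|\bW\|_\Frob\le4.1\,u\,m^{3/2}\|\bW\|_\Frob.$$
Finally, $\|\bP\|_\Frob\ge(\sqrt{0.5}-0.02u)\|\bW\|_\Frob\ge0.7\|\bW\|_\Frob$, and~\eqref{eq:main1} follows.
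\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:emb}]
Keep $\smin(\bW)=1$ and apply Lemma~\ref{lem:emb} to $\bW+\bE=\bQ\bR$ with $\delta=4\eta$. This matrix has rank $m$, so it has the same range as $\bQ$, and the first claim follows. By~\eqref{eq:sum}, $\cond(\bQ)^2\le\frac{1.53}{0.47}\cond(\bT)^2\le\frac{1.53}{0.47}\cdot\frac{1.01}{0.99}<4$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
We have derived the a priori stability of RBGS from one induction. Orthogonality of the earlier sketches keeps the new coefficients bounded, and bounded coefficients keep the backward error small. By~\eqref{eq:key}, a small backward error leaves the new block nondegenerate and embedded, which is what its orthogonality requires.

As in the original theorem, the bounds on sketched rounding errors and on the two subroutines are hypotheses; ways of meeting them are discussed in~\cite{BG25}. The only embedding hypothesis left is the one for $\bW$. It holds with high probability when $\bTheta$ is an oblivious subspace embedding drawn independently of $\bW$. In the Arnoldi iteration $\bW$ depends on $\bTheta$, and we do not settle the question, raised in~\cite{BG25}, of whether the embedding property persists there in finite precision.

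\begin{thebibliography}{99}

\bibitem{Bal22} O.~Balabanov. Randomized Cholesky QR factorizations. arXiv:2210.09953, 2022.

\bibitem{BG22} O.~Balabanov and L.~Grigori. Randomized Gram--Schmidt process with application to GMRES. \emph{SIAM J. Sci. Comput.} 44(3):A1450--A1474, 2022.

\bibitem{BG25} O.~Balabanov and L.~Grigori. Randomized block Gram--Schmidt process for the solution of linear systems and eigenvalue problems. \emph{SIAM J. Sci. Comput.} 47(1):A553--A585, 2025. Statement numbers refer to arXiv:2111.14641.

\bibitem{BS13} J.~L.~Barlow and A.~Smoktunowicz. Reorthogonalized block classical Gram--Schmidt. \emph{Numer. Math.} 123:395--423, 2013.

\bibitem{Bjorck} \AA.~Bj\"orck. Solving linear least squares problems by Gram--Schmidt orthogonalization. \emph{BIT} 7:1--21, 1967.

\bibitem{DGST} J.-G.~de Damas, L.~Grigori, I.~Simunec and E.~Timsit. Randomized orthogonalization and Krylov subspace methods: principles and algorithms. arXiv:2512.15455, 2025.

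\bibitem{GT} L.~Grigori and E.~Timsit. Randomized Householder QR. arXiv:2405.10923, 2024.

\bibitem{HSBY} A.~J.~Higgins, D.~B.~Szyld, E.~G.~Boman and I.~Yamazaki. Analysis of randomized Householder--Cholesky QR factorization with multisketching. arXiv:2309.05868, 2023.

\bibitem{Higham} N.~J.~Higham. \emph{Accuracy and Stability of Numerical Algorithms}. 2nd ed., SIAM, 2002.

\bibitem{YHBS} I.~Yamazaki, A.~J.~Higgins, E.~G.~Boman and D.~B.~Szyld. Random-sketching techniques to enhance the numerical stability of block orthogonalization algorithms for $s$-step GMRES. arXiv:2503.16717, 2025.

\end{thebibliography}
\end{document}
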